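# Symmetry Constrains Learning at Every Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Ziyin (2024) proved that a mirror symmetry of the loss forces every minimum onto the mirror once weight decay makes the loss strictly convex. We determine what symmetry enforces at every positive weight decay. For a loss with many independent mirrors, the sorted distances from any stationary point to the mirrors decay exponentially. The rate depends only on the weight decay and the negative eigenvalues of the Hessian. With a Lipschitz Hessian, all but an explicit number of the constraints hold exactly. We also prove a converse for every spectral bound: up to an absolute factor in the weight decay, each pattern of distances allowed by the theorem occurs at a minimum of a smooth loss. The optimal rates for local and global minima differ. Stochastic gradient descent with bounded iterates approaches the same structure exponentially fast, for any order of the minibatches. Lastly, we remove the original theorem's global Hessian assumption for the usual smooth networks.

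## 1 Introduction

The loss of a neural network is unchanged by many reflections of its parameters. There is one for each neuron whose sign can be flipped, each pair of neurons that can be swapped, and each direction of a hidden space that can be rotated. Ziyin (2024, Theorem 1) proved four statements about such a *mirror symmetry*. On the mirror, the gradient is tangent to it (part 1) and the Hessian is block diagonal (part 2). For large weight decay, projection onto the mirror lowers the loss (part 3), and, if the Hessian is bounded below, every minimum lies on the mirror (part 4).

Part 4 is the statement that constrains the learned solution. Its proof takes the weight decay so large that the regularized loss is strictly convex. All mirrors are then enforced at once, and the layer collapses entirely. Sparse and low-rank solutions are different: most constraints hold, and a few fail. Later work extends parts 1 and 2 and treats particular symmetries and architectures (Section 4). To our knowledge, it does not determine how many general mirror constraints survive below the convexity threshold.

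We study

$$\ell_\gamma(w)=\ell_0(w)+\gamma\|w\|^2,\qquad w\in\mathbb R^d,\quad \gamma>0,$$

where $\ell_0$ is a $C^2$ function, such as a minibatch loss or the empirical risk. Our contributions are:

1. we extend parts 3 and 4 to *every* weight decay, with a bound on the symmetry breaking of *every* stationary point (Theorem 1);
2. we prove a matching converse, for local and for global minima (Theorem 2);
3. we prove a finite-time version for stochastic gradient descent (SGD) at the standard step size (Theorem 3);
4. we show that the usual smooth networks need no global Hessian bound (Theorem 4).

Section 2 states and interprets these results. Section 3 specializes them to three common symmetries, and Section 4 compares them with earlier work. Appendix A contains the proofs.

## 2 Negative Curvature Limits Symmetry Breaking

### 2.1 Main Theorem

Write $B_R=\{w:\|w\|\le R\}$, allowing $R=\infty$. Also write $s_+=\max(s,0)$ and $\log_+s=\log\max(s,1)$.

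**Definition 1.** Nonzero orthogonal projections $P_1,\dots,P_n$ are *independent mirrors* of $\ell_0$ if $P_iP_j=0$ for $i\ne j$ and $\ell_0((I-2P_i)w)=\ell_0(w)$ for all $i$ and $w$. The *amplitude* of mirror $i$ at $w$ is $a_i=\|P_iw\|$. The mirror is *broken* if $a_i>0$.

In Ziyin's notation $P_i=O_iO_i^T$, so $a_i=0$ is the constraint $O_i^Tw=0$. At each $w$ we label the mirrors so that $a_1\ge\dots\ge a_n$, and set

$$\Pi_j=\sum_{i\ge j}P_i,\qquad t_j=\|\Pi_jw\|^2=\sum_{i\ge j}a_i^2 .$$

Thus $t_{m+1}$ is the squared distance from $w$ to the parameters that break at most $m$ mirrors.

For a symmetric matrix $H$, let $\nu_1(H)\ge\nu_2(H)\ge\dots\ge0$ be the absolute values of its negative eigenvalues, padded with zeros.

**Definition 2.** A *profile* is a sequence $\lambda_1\ge\dots\ge\lambda_n\ge0$ for which $m\lambda_m$ is nondecreasing. The loss $\ell_0$ *has profile $\lambda$ on $B_R$* if

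$$\frac1m\sum_{i=1}^m\nu_i\big(\nabla^2\ell_0(w)\big)\le\lambda_m\qquad\text{for all } w\in B_R,\ m\le n .$$

We associate two numbers with a profile:

$$D=D_\lambda(\gamma)=\sum_m\Big(\frac{\lambda_m}{\gamma}-1\Big)_+,\qquad K=K_\lambda(\gamma)=\frac{\lambda_1}{\gamma}\,D .$$

The number $D$ is a weighted count of the directions whose negative curvature competes with the weight decay, and $D\le K$. Every $C^2$ loss has a profile on every bounded ball, obtained by maximizing the left side above. The Hessian assumption of Ziyin (2024) says that $\ell_0$ has a constant profile on $\mathbb R^d$.

**Theorem 1.** *Let $\ell_0$ have $n$ independent mirrors and profile $\lambda$ on $B_R$. For every $\gamma>0$ and $w\in B_R$:*

1. *$\ell_\gamma(w)-\ell_\gamma(w-\Pi_1w)\ge\sum_i(\gamma-\lambda_i/2)\,a_i^2$;*
2. *$\langle\nabla\ell_\gamma(w),\Pi_jw\rangle\ge\frac\gamma2\,(t_j-Ka_j^2)$ for every $j$;*
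3. *if $\nabla\ell_\gamma(w)=0$, then*
$$t_j\le Ka_j^2\qquad\text{for every } j. \tag{1}$$
*Hence no mirror is broken if $K<1$, and otherwise $t_{m+1}\le e^{-m/K}\|w\|^2$ for every $m\ge0$;*
4. *if $\nabla\ell_\gamma(w)=0$ and $\nabla^2\ell_0$ is $\rho$-Lipschitz on $B_R$ in operator norm, the number of broken mirrors is at most*
$$K\big(3+2\log_+(\rho\|w\|/\gamma)\big).$$

*If $w$ is a global minimum of $\ell_\gamma$, parts 3 and 4 hold with $D$ in place of $K$.*

For $n=1$, part 1 gives part 3 of the original theorem. For $\gamma\ge\lambda_1$ we have $K=0$, so part 3 gives the original part 4. The new range is $\gamma<\lambda_1/2$, where $\ell_\gamma$ can be nonconvex. There the dimension and the number of mirrors affect $K$ only through the profile. In particular, if a family of models shares a profile with $\lambda_m\to0$, then for each $\gamma>0$ the value of $K$ is bounded over the whole family.

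The symmetries need not be reflections. Suppose instead that $\ell_0$ is invariant under compact groups $G_i\subset O(d)$ whose fixed subspaces are $\ker P_i$, still with $P_iP_j=0$. Then part 3 holds with $2K$, or $2D$ at a global minimum (Appendix A.2).

### 2.2 The Constraint Is Optimal

Up to a constant factor in $\gamma$, inequality (1) is everything that a profile implies about the amplitudes.

**Theorem 2.** *There are absolute constants $C,c>0$ with the following properties. Let $\lambda$ be a profile, let $\gamma>0$, and let $a\in\mathbb R^n$ satisfy $a_1\ge\dots\ge a_n\ge0$.*

1. *Suppose $t_j\le K_\lambda(C\gamma)\,a_j^2$ for all $j$. Then there is a $C^\infty$ loss $\ell_0\ge0$, even in each coordinate and with profile $\lambda$ on $\mathbb R^n$, such that $a$ is a local minimum of $\ell_\gamma$ with positive definite Hessian.*
2. *If $t_j\le D_\lambda(C\gamma)\,a_j^2$ for all $j$, the minimum can be made global.*
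3. *Let $\lambda$ be an infinite profile with $\lambda_m\to0$ and $K_\lambda(C\gamma)\ge2$. For every sufficiently large $\rho$, some loss as in part 1, in a suitable dimension, has a $\rho$-Lipschitz Hessian and a local minimum of norm one that breaks at least $cK_\lambda(C\gamma)\log\rho$ mirrors.*

Part 3 shows that the logarithm in Theorem 1 is necessary. It also shows that no dimension-free bound on the exact number of broken mirrors follows from the profile alone.

**Bounded negative trace.** Suppose the Hessian eigenvalues are at least $-\Lambda$ and the negative ones sum to at least $-r\Lambda$, where $r\ge1$. This gives the profile $\lambda_m=\Lambda\min(1,r/m)$. For $\kappa=\Lambda/\gamma\ge1$,

$$D\le\int_0^\infty\big(\kappa\min(1,r/s)-1\big)_+\,ds=r\kappa\log\kappa .$$

The same integral taken from $1$ gives $D\ge r\kappa\log\kappa-\kappa$ when $n\ge r\kappa$. Theorems 1 and 2 therefore determine the largest possible value of $t_1/a_1^2$, the effective number of broken mirrors. Over all dimensions and all such losses, and for $\kappa$ above an absolute constant, it is

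$$\Theta(r\kappa\log\kappa)\ \text{ at global minima},\qquad \Theta(r\kappa^2\log\kappa)\ \text{ at local minima}.$$

One might expect the answer $r\kappa/2$, because each broken mirror needs a curvature of $-2\gamma$ somewhere. That count is too small in both cases, since different mirrors can use the available curvature at different points.

**Bounded Schatten norm.** If $\sum_i\nu_i^p\le S^p$ with $p>1$, Hölder's inequality gives the profile $\lambda_m=Sm^{-1/p}$. Comparison with an integral gives

$$D\le\frac{(S/\gamma)^p}{p-1},\qquad K\le\frac{(S/\gamma)^{p+1}}{p-1}. \tag{2}$$

### 2.3 SGD Approaches the Constraint Exponentially Fast

Part 2 of Theorem 1 holds away from stationary points. It says that descent shrinks any tail that violates (1). To apply this to training, consider

$$w_{\tau+1}=w_\tau-\eta\nabla\ell_\gamma(w_\tau,x_\tau),$$

where $x_0,x_1,\dots$ is an arbitrary sequence of minibatches.

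**Theorem 3.** *Let all minibatch losses have the same independent mirrors. Suppose that on $B_{3R}$ each has profile $\lambda$ and satisfies $\|\nabla^2\ell_0\|\le\beta$. Let $0<\eta\le1/(\beta+2\gamma)$. If $w_0,\dots,w_\tau\in B_R$, then for every integer $l\ge0$,*

$$\sum_{i>16Kl}a_i(w_\tau)^2\le R^2\big(4^{-l}+e^{-\eta\gamma\tau/2}\big).$$

After $O((\eta\gamma)^{-1}\log(1/\epsilon))$ steps, every iterate is thus within $\epsilon R$ of a point that breaks $O(K\log(1/\epsilon))$ mirrors. The statement is deterministic. It requires neither convergence nor an initialization close to a mirror.

### 2.4 The Global Hessian Bound Can Be Dropped

The original part 4 assumes that the Hessian is bounded below on all of $\mathbb R^d$. This already fails for $(uv-1)^2$, whose Hessian at $u=v=s$ has the eigenvalue $2-2s^2$. Some hypothesis is needed: for $\ell_0(w)=1+\cos(w^4)$, every $\ell_\gamma$ has local minima with $w\neq0$. It suffices to rule out this kind of oscillation.

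**Theorem 4.** *Let $\ell_0$ be $C^2$, bounded below, and definable in an o-minimal expansion of the real field. For each $\gamma_0>0$, a single bounded ball contains all stationary points of all $\ell_\gamma$ with $\gamma\ge\gamma_0$. Theorem 1 therefore applies to all of them with one profile $\lambda$. In particular, for $\gamma\ge\max(\gamma_0,\lambda_1)$, every stationary point lies on every mirror of $\ell_0$.*

The real field with the exponential function is o-minimal (Wilkie, 1996). The theorem thus covers networks built from polynomials, tanh, sigmoid, softplus, SiLU and softmax, with squared or cross-entropy loss on a finite dataset.

## 3 Examples

In this section $\ell_0$ has profile $\lambda$ on $B_R$, and $w\in B_R$ is a stationary point of $\ell_\gamma$. The loss may depend on further parameters that the symmetry leaves fixed. We assume $K\ge1$, since otherwise the collapse is complete. When the Hessian is $\rho$-Lipschitz on $B_R$, put

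$$k_*=K\big(3+2\log_+(\rho\|w\|/\gamma)\big),$$

and otherwise put $k_*=\infty$.

### 3.1 Rescaling Symmetry Bounds the Support

**Corollary 1.** *Let $\ell_0$ be invariant under $(u_i,v_i)\mapsto(su_i,v_i/s)$ for all $s\ne0$, separately for each of $n$ disjoint pairs of parameter blocks. The pairs other than the $m$ largest have total squared norm at most $e^{-m/K}\|w\|^2$. At most $k_*$ pairs are nonzero.*

Decaying profiles arise naturally here. Let $\ell_0=f(u\odot v)$, where $\nabla^2f\succeq-\mu I$ and $\|\nabla f\|\le G$ on the ball of radius $R^2/2$, with $\mu\ge0$. The second derivative of $\ell_0$ in the direction $(p,q)$ is

$$\xi^T\nabla^2f\,\xi+2\sum_i(\partial_if)\,p_iq_i\ \ge\ -\sum_i\big(\mu(u_i^2+v_i^2)+|\partial_if|\big)(p_i^2+q_i^2),$$

where $\xi=p\odot v+u\odot q$. Hence (2) holds with exponent $2$ and $S=\sqrt2(\mu R^2+G)$, in every dimension. For this special loss, sparsity at stationary points also follows directly from the stationarity equations. Theorem 3 additionally controls the SGD trajectory.

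### 3.2 Rotation Symmetry Bounds the Rank

**Corollary 2.** *Let $\ell_0$ be invariant under $W\mapsto\Omega W$ for every orthogonal $n\times n$ matrix $\Omega$. Then the singular values of $W$ satisfy*

$$\sum_{i>m}\sigma_i(W)^2\le e^{-m/K}\|w\|^2,\qquad \operatorname{rank}W\le k_* .$$

*Theorem 3 also holds with singular values in place of amplitudes.*

The double rotation $(U,W)\mapsto(U\Omega^T,\Omega W)$ is covered by applying the corollary to the matrix $[U^T\ \,W]$.

### 3.3 Permutation Symmetry Bounds the Number of Exceptional Neurons

**Corollary 3.** *Let $\ell_0$ be invariant under all permutations of the blocks $\theta_1,\dots,\theta_h$, and let $n=\lfloor h/2\rfloor$. For each $m$, one can discard at most $2m$ blocks so that the rest are pairwise within $\sqrt2\,e^{-m/(2K)}\|w\|$. All but at most $2k_*$ blocks are identical.*

These corollaries are informative when $K$ is small compared with the width. This can fail. If every neuron contributes the same eigenvalue below $-2\gamma$ at the origin, as can happen in a wide tanh layer, then $D$ grows with the width. By Theorem 2, a better general bound must use more than the mirrors and the profile.

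## 4 Related Works

The closest work is Ziyin (2024), from which we take the mirror framework and the mirrors used in Section 3. Yang and Ziyin (2025) extend its gradient and Hessian identities to general discrete symmetries. Ziyin, Xu and Chuang (2025) describe the loss of capacity on symmetric subspaces and show how to remove symmetries. These results describe behavior at or near symmetric points, whereas ours force arbitrary stationary points to be nearly symmetric.

Ziyin, Xu, Poggio and Chuang (2025) propose counting broken symmetries. Their space quantization conjecture predicts a minimum spacing between distinct neurons, and so a width-independent count, and they prove a special case. Tansley and Cartis (2026) bound the number of distinct neurons in two-layer networks under a nondegeneracy condition, also using o-minimality. Corollary 3 gives a count under a different, spectral hypothesis. It does not settle the conjecture.

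Low-rank effects of weight decay are known for particular model classes (Galanti et al., 2022; Kobayashi et al., 2024; Kuzborskij and Abbasi-Yadkori, 2025). Those arguments use the structure of the model and can apply where our profile is large. Chen et al. (2023) study collapse caused by gradient noise, whereas Theorem 3 needs no noise.

Our proofs borrow three ideas. Lemma 1 is a quantitative maximum principle for functions with a lower bound on partial sums of Hessian eigenvalues, in the spirit of $p$-plurisubharmonicity (Harvey and Lawson, 2013). The construction for Theorem 2 glues functions with the regularized maximum of the Richberg technique (see Harvey, Lawson and Pliś, 2020). Theorem 4 uses a standard curve selection argument (van den Dries, 1998).

## 5 Conclusion

Mirror symmetries constrain stationary points well before weight decay makes the loss convex. The constraint is the tail inequality (1). It is optimal for every profile up to a constant factor in the weight decay, it has a stronger optimal form at global minima, and the decay it implies emerges along SGD trajectories. Our analysis assumes a $C^2$ loss, so it does not cover ReLU networks. Extending it to them, and measuring profiles of trained models, remain open.

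## Appendix A: Proofs

We use two standard facts. First, Ky Fan's principle states that

$$\sum_{i\le m}\nu_i(H)=\max\{-\operatorname{tr}(\Pi H):\ \Pi\text{ an orthogonal projection of rank at most }m\}. \tag{3}$$

Second, $P_iw=0$ implies $P_i\nabla\ell_0(w)=P_i\nabla\ell_\gamma(w)=0$. This is part 1 of the original theorem, and it follows by differentiating the symmetry.

### A.1 A Maximum Principle on Boxes

The reflections of a point are the vertices of a box. We first bound the loss inside a box by its values at the vertices. In both lemmas, $\ell_0$ has profile $\lambda$ on $B_R$, and no symmetry is assumed.

**Lemma 1.** *Let $e_1,\dots,e_k$ be orthonormal, $k\le n$, and $b_1\ge\dots\ge b_k>0$. Suppose the box $Q=\{x_0+\sum_iy_ie_i:|y_i|\le b_i\}$ lies in $B_R$. Put $M(y)=\sum_i(b_i^2-y_i^2)$ and $S_m=b_1^2+\dots+b_m^2$, with $S_0=0$. Let $\varphi$ be continuous on $[0,S_k]$, with $\varphi(0)=0$ and slope $\lambda_m/2-\gamma$ on $[S_{m-1},S_m]$. Then, on $Q$,*

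$$\ell_\gamma\le\max_{\text{vertices of }Q}\ell_\gamma+\varphi(M).$$

*Proof.* Fix $\delta>0$, and let $y^*$ maximize $\ell_\gamma-\varphi(M)-\delta M$ on $Q$. Suppose $M^*=M(y^*)$ is positive, and choose $m$ with $S_{m-1}<M^*\le S_m$. At least $m$ coordinates satisfy $|y_i^*|<b_i$, since any $m-1$ coordinates contribute at most $S_{m-1}$ to $M$.

The slopes of $\varphi$ are nonincreasing, so

$$\varphi(M)\le\varphi(M^*)+(\lambda_m/2-\gamma)(M-M^*),$$

with equality at $M^*$. Hence $y^*$ also maximizes $\ell_\gamma-(\lambda_m/2-\gamma+\delta)M$. In each coordinate with $|y_i^*|<b_i$, the second derivative test gives

$$e_i^T\nabla^2\ell_0\,e_i\le-\lambda_m-2\delta .$$

Summing $m$ of these inequalities contradicts (3) and the profile. Thus $M^*=0$, which means that $y^*$ is a vertex. Let $\delta\to0$. ∎

**Lemma 2.** *Let $v_1,\dots,v_k$ be mutually orthogonal, $k\le n$, with norms $b_1\ge\dots\ge b_k$. Put $v=\sum_iv_i$. Suppose that for every $J\subset\{1,\dots,k\}$, the point $w-2\sum_{i\in J}v_i$ lies in $B_R$ and has $\ell_\gamma$-value at most $\ell_\gamma(w)$. Then*

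$$\ell_\gamma(w-v)-\ell_\gamma(w)\le\sum_m(\lambda_m/2-\gamma)b_m^2\le\frac\gamma2\big(Db_1^2-\|v\|^2\big), \tag{4}$$

$$\langle\nabla\ell_\gamma(w),v\rangle\ge\frac\gamma2\big(\|v\|^2-Kb_1^2\big). \tag{5}$$

*Proof.* Discard the zero vectors and put $t=\|v\|^2$. The given points are the vertices of a box with center $w-v$ and half-widths $b_i$. The box lies in $B_R$ by convexity. Since $\lambda_m/2-\gamma\le\frac12(\lambda_m-\gamma)_+-\gamma/2$,

$$\varphi(M)\le\frac\gamma2\,(Db_1^2-M).$$

At the center $M=t$, so Lemma 1 gives (4).

For $0<\epsilon\le1$, the point $w-\epsilon v$ has $M=(2\epsilon-\epsilon^2)t$. Taylor's theorem and Lemma 1 give

$$-\epsilon\langle\nabla\ell_\gamma(w),v\rangle-\frac{\lambda_1-2\gamma}{2}\epsilon^2t\ \le\ \ell_\gamma(w-\epsilon v)-\ell_\gamma(w)\ \le\ \frac\gamma2\big(Db_1^2-(2\epsilon-\epsilon^2)t\big).$$

Rearranging,

$$\langle\nabla\ell_\gamma(w),v\rangle\ge\gamma t-\frac{\lambda_1-\gamma}{2}\epsilon t-\frac{\gamma Db_1^2}{2\epsilon}.$$

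If $\lambda_1>\gamma$, take $\epsilon=\gamma/\lambda_1$. Otherwise $D=0$, and we take $\epsilon=1$. Both choices give (5). ∎

### A.2 Proof of Theorem 1

Fix $j$ and apply Lemma 2 to the vectors $P_iw$ with $i\ge j$. Every vertex is obtained from $w$ by reflections, so it has the same norm and loss as $w$. Here $v=\Pi_jw$, $\|v\|^2=t_j$, and $b_1=a_j$.

**Parts 1 and 2.** Part 1 is the first inequality in (4) with $j=1$. Part 2 is (5).

**Part 3.** At a stationary point, part 2 gives (1). At a global minimum the left side of (4) is nonnegative, which gives $t_j\le Da_j^2$. Since $t_1\ge a_1^2$, the condition $K<1$ forces $a_1=0$. If $K\ge1$, then

$$t_{j+1}=t_j-a_j^2\le(1-1/K)\,t_j ,$$

and iteration gives the exponential bound. The same reasoning applies with $D$ at a global minimum.

**Part 4.** Assume some mirror is broken, so that $K\ge1$. For a broken mirror put $e_i=P_iw/a_i$. The function $e_i^T\nabla\ell_0$ vanishes at $w-a_ie_i$ and equals $-2\gamma a_i$ at $w$. So $e_i^T\nabla^2\ell_0\,e_i$ has mean $-2\gamma$ on the segment between these points. The Lipschitz bound gives

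$$e_i^T\nabla^2\ell_0(w)\,e_i\le-2\gamma+\rho a_i/2 .$$

Suppose $p\ge1$ broken mirrors have $\rho a_i\le\gamma$. By (3), $\lambda_p\ge3\gamma/2$, and hence $p\le2D$.

Suppose $p'\ge1$ mirrors have $\rho a_i>\gamma$. Then

$$\gamma^2/\rho^2<t_{p'}\le e^{-(p'-1)/K}\|w\|^2,$$

so $p'\le1+2K\log_+(\rho\|w\|/\gamma)$. Add the two counts and use $2D+1\le3K$. At a global minimum, $D\ge1$ and the argument works with $D$ throughout. ∎

**Compact groups.** In the setting at the end of Section 2.1, put $w_i=P_iw$. The Haar average of $gw_i$ over $G_i$ is zero. Some $g_i\in G_i$ therefore satisfies $\langle g_iw_i,w_i\rangle\le0$. The vector $v_i=(w_i-g_iw_i)/2$ lies in the image of $P_i$, and $a_i^2/2\le\|v_i\|^2\le a_i^2$. Moreover, $w-2\sum_{i\in J}v_i=(\prod_{i\in J}g_i)w$. Applying Lemma 2 to $(v_i)_{i\ge j}$ gives $t_j\le2Ka_j^2$ at stationary points and $t_j\le2Da_j^2$ at global minima.

### A.3 Proof of Theorem 2

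We start from a separable loss with a minimum at $a$. That loss has too much negative curvature where many coordinates are close to their mirrors. We cover those regions, one scale at a time, by larger functions of controlled curvature.

**Step 1: Reduction.** If $a=0$, take $\ell_0=0$. Otherwise we prove the following claim.

> Let $\lambda_1>\gamma$, $N=\max\{m:\lambda_m>\gamma\}$ and $A=\lambda_1+\dots+\lambda_N$. Suppose $1\le\kappa\le\lambda_1/\gamma$ and
> $$\gamma t_j\le\kappa Aa_j^2\qquad\text{for all }j. \tag{6}$$
> Then there is a loss as in part 1 with profile $C\lambda$, where $C$ is absolute. If $\kappa=1$, the minimum is global.

Note that $D_\lambda(\gamma)\le A/\gamma$, $D_{\lambda/C}(\gamma)=D_\lambda(C\gamma)$ and $K_{\lambda/C}(\gamma)=K_\lambda(C\gamma)$. For $a\ne0$, the hypothesis of part 1 or 2 forces $\lambda_1>C\gamma$. These two parts therefore follow from the claim applied to $\lambda/C$, with $\kappa=\lambda_1/(C\gamma)$ and $\kappa=1$ respectively.

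The loss will not depend on coordinates with $a_i=0$, and $i$ now ranges over the others. Within the proof of the claim, $C$ denotes absolute constants that may change from line to line.

**Step 2: Measuring curvature.** For a symmetric $n\times n$ matrix $H$, define

$$q(H)=\max_{m\le n}\frac{\nu_1(H)+\dots+\nu_m(H)}{m\lambda_m}.$$

We need $q(\nabla^2\ell_0)\le C$. By (3), $q$ is subadditive and positively homogeneous, and $H\succeq H'$ implies $q(H)\le q(H')$. Since $m\lambda_m\ge\lambda_1$, we have $q(\pm vv^T)\le\|v\|^2/\lambda_1$. So for $E>0$, a smooth function $y$, and a smooth nondecreasing $g$, the chain rule gives

$$q\big(E\nabla^2(g\circ y)\big)\le g'(y)\,q(E\nabla^2y)+|g''(y)|\,\frac{E\|\nabla y\|^2}{\lambda_1}. \tag{7}$$

If $\Psi$ is diagonal with entries in $[0,1]$ and $\operatorname{tr}\Psi\le p$ for some $p\in\{1,\dots,n\}$, then

$$q(-\Psi)\le\max_m\frac{\min(m,p)}{m\lambda_m}\le\frac1{\lambda_p}. \tag{8}$$

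The last step uses both monotonicity properties of a profile.

**Step 3: Building blocks.** Fix three smooth functions on $\mathbb R$.

- The step $\chi$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$, and equals $1$ on $[1,\infty)$.
- The bump $\psi$ is even, takes values in $[0,1]$, equals $1$ on $[-\frac12,\frac12]$, and vanishes outside $(-\frac34,\frac34)$. Choose it with $\psi''\ge0$ wherever $\psi\le\frac12$, so that $\psi''\ge-C\psi$. Like every nonnegative function with bounded second derivative, it satisfies $\psi'^2\le C\psi$.
- The tent $h$ is the convolution of $1-|s|$ with a smooth even probability density supported in $[-\frac1{10},\frac1{10}]$. It equals $1-|s|$ for $|s|\ge\frac1{10}$ and is at least $\frac45$ otherwise. It satisfies $h\le1$, $|h'|\le1$, $h''\ge-C\psi$ and $2h(s)\ge1-s^2$.

Group the coordinates into levels by setting

$$s_l=4^{-l}t_1,\qquad I_l=\{i:s_{l+1}<t_i\le s_l\},\qquad E_l=2\gamma s_l/\kappa\qquad(l\ge0).$$

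Let $L$ be the last nonempty level, and write $I_{\le l}=I_0\cup\dots\cup I_l$. The definition of $t_i$ and (6) give

$$\sum_{i\in I_l}a_i^2\le s_l,\qquad E_l\le8Aa_i^2\quad\text{for }i\in I_{\le l}. \tag{9}$$

For $0\le l\le L$ and $x\in\mathbb R^n$, define

$$z_l=\frac{\kappa}{s_l}\sum_{i\in I_l}a_i^2\,h(x_i/a_i),\qquad M_l=\sum_{i\in I_{\le l}}\psi(x_i/a_i),\qquad \Phi(M)=\frac1A\sum_{m=1}^N\lambda_m\,\chi(M/m),$$

$$\xi_l=\Phi(M_l)+\chi(z_l),\qquad V_l=4\chi(\xi_l)-1\in[-1,3].$$

Put $V_{L+1}=0$. Call level $l$ *saturated* at $x$ if $M_l\ge N$ or $z_l\ge1$. In that case $\xi_l\ge1$ and $V_l=3$.

**Step 4: $q(E_l\nabla^2V_l)\le C$ everywhere.** If level $l$ is saturated, then $\chi'(\xi_l)=\chi''(\xi_l)=0$ and the Hessian vanishes. Suppose therefore that $M=M_l(x)<N$. Let $\Psi_l$ be diagonal, with entries $\psi(x_i/a_i)$ for $i\in I_{\le l}$ and zero elsewhere. Its trace is $M$. From (9) and the properties of $\psi$ and $h$,

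$$E_l\nabla^2M_l\succeq-CA\Psi_l,\qquad E_l\|\nabla M_l\|^2\le CAM,$$

$$E_l\nabla^2z_l\succeq-C\gamma\Psi_l,\qquad E_l\|\nabla z_l\|^2\le2\gamma\kappa\le2\lambda_1 .$$

Call a function $y$ *controlled* at $x$ if $q(E_l\nabla^2y)\le C$ and $E_l\|\nabla y\|^2\le C\lambda_1$ there. The sum of two controlled functions is controlled. By (7), so is the composition of $\chi$ with a controlled function. It thus suffices to show that $z_l$ and $\Phi(M_l)$ are controlled.

For $z_l$, this follows from (8), which gives $\gamma\,q(-\Psi_l)\le\gamma/\lambda_N<1$.

For $\Phi(M_l)$, all derivatives vanish if $M\le\frac12$. Otherwise put $p=\lceil M\rceil\le N$. Only indices with $M<m<2M$ contribute to $\Phi'(M)$ and $\Phi''(M)$. There are at most $2M$ of them, and each has $\lambda_m\le\lambda_p$. Hence

$$0\le\Phi'(M)\le\frac{C\lambda_p}{A},\qquad|\Phi''(M)|\le\frac{C\lambda_1}{AM}.$$

By (7) and (8),

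$$q\big(E_l\nabla^2(\Phi\circ M_l)\big)\le\frac{C\lambda_p}{A}\cdot\frac{A}{\lambda_p}+\frac{C\lambda_1}{AM}\cdot\frac{AM}{\lambda_1}\le C .$$

Finally, $M\lambda_p\le p\lambda_p\le A$, so

$$E_l\|\nabla(\Phi\circ M_l)\|^2\le C\lambda_p^2M/A\le C\lambda_1 .$$

**Step 5: Gluing.** Define the continuous functions

$$u_l=\sum_{p<l}E_p\min(z_p,1)+E_lV_l,\qquad0\le l\le L+1 .$$

If level $p$ is saturated and $l>p$, then

$$u_l-u_p\le\tfrac43E_p+\tfrac34E_p-3E_p=-\tfrac{11}{12}E_p. \tag{10}$$

Put $\epsilon=E_L/4$ and define the regularized maximum

$$\mathcal M(u)=\mathbb E\max_l\,(u_l+\epsilon\zeta_l),$$

where the $\zeta_l$ are independent, with a fixed smooth even density supported in $[-1,1]$. As a mollification of the maximum, $\mathcal M$ is smooth and convex, and its partial derivatives are nonnegative with sum one. By Jensen's inequality, $\mathcal M\ge\max$. An entry more than $2\epsilon$ below the largest one never attains the perturbed maximum, so it can be omitted. If only one entry remains, $\mathcal M$ equals that entry. Set

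$$\ell_0=E_0+\mathcal M(u_0,\dots,u_{L+1}).$$

This function is even in each coordinate. It is nonnegative because $u_0\ge-E_0$.

Fix $x$, and call $l$ *relevant* if $u_l(x)\ge\max_pu_p(x)-2\epsilon$. By continuity, only the relevant entries affect $\ell_0$ near $x$. If $l$ is relevant, (10) shows that no level $p<l$ is saturated at $x$. So $z_p<1$ near $x$ for all $p<l$, and there

$$u_l=2\gamma\sum_{i\in I_{\le l-1}}a_i^2\,h(x_i/a_i)+E_lV_l .$$

This expression is smooth. The sum is empty for $l=0$. For $l\ge1$, its Hessian at $x$ is at least $-C\gamma\Psi_{l-1}$, where $\operatorname{tr}\Psi_{l-1}=M_{l-1}(x)<N$. By (8) and Step 4, $q(\nabla^2u_l(x))\le C$. Therefore $\ell_0$ is smooth, and the convexity of $\mathcal M$ gives

$$\nabla^2\ell_0(x)\succeq\sum_{l\text{ relevant}}(\partial_l\mathcal M)\,\nabla^2u_l(x).$$

The right side is a convex combination. Hence $q(\nabla^2\ell_0)\le C$, however many levels there are.

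**Step 6: The minimum.** At $x=a$, all $z_l$ and $M_l$ vanish. So $u_{L+1}(a)=0$, while $u_l(a)=-E_l\le-4\epsilon$ for $l\le L$. Near $a$, it follows that $\ell_0=E_0+2\gamma\sum_ia_i(a_i-x_i)$, and

$$\ell_\gamma(x)=E_0+\gamma\|a\|^2+\gamma\|x-a\|^2 .$$

Thus $a$ is a local minimum with Hessian $2\gamma I$.

If $\kappa=1$, then (9) and $h\le1$ give $z_l\le1$ everywhere. Hence, for all $x$,

$$\ell_0(x)-E_0\ge u_{L+1}(x)=2\gamma\sum_ia_i^2\,h(x_i/a_i)\ge\gamma\big(\|a\|^2-\|x\|^2\big).$$

So $\ell_\gamma(x)\ge\ell_\gamma(a)$. This proves the claim, and with it parts 1 and 2.

**Step 7: Part 3.** Put $K'=K_\lambda(C\gamma)\ge2$, with $C$ the constant of part 1. Since $\lambda_m\to0$, truncating the profile at a large length $n$ does not change $K'$. Choose $a_i^2$ proportional to $(1-1/K')^i$ for $i\le n$, with $\|a\|=1$. Then

$$t_j\le K'a_j^2,\qquad a_n^2\ge4^{-n/K'}/K' .$$

The construction yields a local minimum that breaks all $n$ mirrors.

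It remains to bound the third derivatives as $n\to\infty$. The quantities $\gamma,\kappa,N,A$ and the function $\Phi$ stay fixed. Put $X=n/a_n$. Since $s_L\ge a_n^2$, we have $L=O(X)$ and $1/\epsilon=O(X^2)$. The partial derivatives of $z_l$ and $M_l$ of orders one to three are $O(X^3)$, and those of $\chi$ and $\Phi$ are bounded. The partial derivatives of $\mathcal M$ of order $k\in\{1,2,3\}$ are $O(\epsilon^{1-k})$, as one sees by putting one derivative on the maximum and the others on the density.

Apply the chain rule to the local formula in Step 5. It bounds the Lipschitz constant of $\nabla^2\ell_0$ by $O(X^{C_1})$ with an absolute exponent $C_1$. For large $n$, this is at most $e^{C_2n/K'}$ with $C_2$ absolute. Given a large $\rho$, take $n=\lfloor K'\log\rho/C_2\rfloor$. ∎

### A.4 Proof of Theorem 3

Consider one step $w^+=w-\eta g$ with $w\in B_R$, where $g$ is the gradient of the current minibatch loss $\ell_\gamma$. Label the mirrors by their amplitudes at $w$. Put $g_i=P_ig$ and $v_i=P_iw^+$. Since $P_i\nabla\ell_\gamma(w-P_iw)=0$, we have $\|g_i\|\le(\beta+2\gamma)a_i$. Thus $\eta\|g_i\|\le a_i$ and $\|v_i\|\le2a_i$.

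We check the hypothesis of Lemma 2 for the vectors $v_i$. For a set $J$ of mirrors, put $g_J=\sum_{i\in J}g_i$. Reflecting $w-2\sum_{i\in J}v_i$ in the mirrors of $J$ gives $w-2\eta g_J$. This point has norm at most $3R$, and

$$\ell_\gamma(w-2\eta g_J)\le\ell_\gamma(w)-2\eta\big(1-\eta(\beta+2\gamma)\big)\|g_J\|^2\le\ell_\gamma(w).$$

Reflections preserve the norm and the loss, so the hypothesis holds.

Write $T_m=t_{m+1}$, with $T_m=0$ for $m\ge n$. For $m<n$, let $v=\sum_{i>m}v_i$. By (5),

$$\|v\|^2=\langle\Pi_{m+1}w,v\rangle-\eta\langle g,v\rangle\le\frac{T_m(w)+\|v\|^2}{2}-\frac{\eta\gamma}{2}\big(\|v\|^2-4Ka_{m+1}^2\big).$$

Also $T_m(w^+)\le\|v\|^2$, because $T_m(w^+)$ is the sum of the $n-m$ smallest squared amplitudes of $w^+$. Hence

$$(1+\eta\gamma)\,T_m(w^+)\le T_m(w)+4\eta\gamma Ka_{m+1}^2 .$$

Put $p=\lfloor16K\rfloor$. For $p\le m<n$, we have $T_{m-p}(w)\ge(p+1)a_{m+1}^2\ge16Ka_{m+1}^2$. Therefore, for all $m\ge p$,

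$$(1+\eta\gamma)\,T_m(w^+)\le T_m(w)+\frac{\eta\gamma}{4}\,T_{m-p}(w). \tag{11}$$

Let $\alpha=(1+\eta\gamma/4)/(1+\eta\gamma)$. We claim that $T_{lp}(w_\tau)\le R^2(4^{-l}+\alpha^\tau)$. For $l=0$ or $\tau=0$, this follows from $\|w_\tau\|\le R$. The induction step in $\tau$ follows from (11) and the identity

$$4^{-l}+\alpha^\tau+\frac{\eta\gamma}{4}\big(4^{-l+1}+\alpha^\tau\big)=(1+\eta\gamma)\big(4^{-l}+\alpha^{\tau+1}\big).$$

Finally, $lp\le16Kl$, and $\eta\gamma\le\frac12$ gives $\alpha\le1-\eta\gamma/2\le e^{-\eta\gamma/2}$. ∎

### A.5 Proof of Theorem 4

We use three facts about o-minimal expansions of the real field (van den Dries, 1998, Chapters 1, 6 and 7). A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable choice function. A definable function on an interval is $C^1$ outside a finite set.

The set

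$$Z=\{w:\nabla\ell_0(w)=-2\gamma w\text{ for some }\gamma\ge\gamma_0\}$$

is definable. Suppose it is unbounded. By the first fact, $\{\|w\|^2:w\in Z\}$ contains a half-line. By the other two, there is a $C^1$ curve $w(s)\in Z$ with $\|w(s)\|^2=s$ for all large $s$. Let $\gamma(s)\ge\gamma_0$ be the weight decay at which $w(s)$ is stationary. Then

$$\frac{d}{ds}\ell_0(w(s))=-2\gamma(s)\langle w(s),w'(s)\rangle=-\gamma(s)\le-\gamma_0 .$$

This contradicts the lower bound on $\ell_0$. Hence $Z\subset B_R$ for some finite $R$, and $\ell_0$ has a profile $\lambda$ on that ball. We can take $\lambda_1=\max_{B_R}\nu_1(\nabla^2\ell_0)$, which does not depend on the mirrors. For $\gamma\ge\max(\gamma_0,\lambda_1)$ we have $K=0$, and part 3 of Theorem 1 applies to each mirror separately. ∎

### A.6 Proofs of the Corollaries

**Corollary 1.** Taking $s=-1$ shows that the projection onto each pair $(u_i,v_i)$ is a mirror. These mirrors are independent, and their amplitudes are the norms of the pairs. Apply parts 3 and 4 of Theorem 1. ∎

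**Corollary 2.** For any orthonormal basis $e_1,\dots,e_n$ of $\mathbb R^n$, the maps $W\mapsto e_ie_i^TW$ are independent mirrors. Choosing left singular vectors of $W$ gives $a_i=\sigma_i(W)$, and Theorem 1 applies. In the proof of Theorem 3, choose this basis again at each step. The only point to recheck is $T_m(w^+)\le\|v\|^2$. It holds because $W^+-v$ has rank at most $m$, while by the Eckart–Young theorem $\sum_{i>m}\sigma_i(W^+)^2$ is the squared Frobenius distance from $W^+$ to such matrices. ∎

**Corollary 3.** Repeatedly pair the two remaining blocks that are farthest apart, until at most one block is left. The $n$ resulting transpositions are independent mirrors. The amplitude of a pair is its distance divided by $\sqrt2$, and these distances are nonincreasing. After the first $m<n$ pairs are discarded, the remaining blocks have diameter $\sqrt2\,a_{m+1}\le\sqrt{2t_{m+1}}$. Part 3 of Theorem 1 gives the first statement, which is trivial for $m\ge n$. Discarding all broken pairs leaves identical blocks, so part 4 gives the second. ∎
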